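# Optimal Quantum Algorithm for Multi-Round Unstructured Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-round unstructured search consists of $K$ searches over $N$ items, each unlocked by the answer to the previous one. Wang, Zhang and Li introduced it in their quantum lower bound for minimizing the maximal loss. Grover's algorithm is exactly optimal for one search, and we ask whether running it round by round is optimal for $K$ searches. It is not. Two rounds cost $\sqrt3$ times as much as one, and in a long chain each round costs a fraction $2/\pi$ of an isolated search.

More generally, for every $K$ and every query budget we determine the optimal success probability as $N\to\infty$. It is given by an extremal problem for bounded entire functions with a zero of order $K$. Our algorithm moves both forward and backward through the rounds in superposition, and it realizes a constrained Chebyshev polynomial exactly. The same formula governs multi-solution Bernoulli search, where it replaces the constant $e$ in the known bound by the optimal constant $2$.

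## 1 Introduction

We study the following problem of Wang, Zhang and Li [1, Problem 1], indexed so that it has exactly $K$ rounds.

**Problem 1 (Multi-round unstructured search).** An instance consists of items $a_1,\dots,a_K\in[N]$ and distinct keys $s_0=0^d,s_1,\dots,s_K\in\{0,1\}^d$, where $N\ge2$ and $d\ge 10K\ln N$. Let $F(s_{k-1},a_k)=s_k$ for $k\in[K]$, and let $F=0^d$ elsewhere. Given the oracle
$$O|s,a,y\rangle=|s,a,y\oplus F(s,a)\rangle,$$
output $s_K$.

In [1], this problem models progress along the hard instance for minimizing the maximum of $N$ convex functions. It is shown there that fewer than $\sqrt N/(6K)$ queries give exponentially small success probability. Repeated search also appears in the algorithm of [1], whose sampling subroutine calls amplitude amplification $K$ times in a row.

For one search, Grover's algorithm [2] is optimal including the constant [3]. Restarts [4] and weak measurements [5] reduce its expected cost, and can be applied to each round in turn. Ozhigov [6] shortened an iterated search by a factor $\sqrt2$, in a model where one step evaluates two oracles simultaneously.

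On the lower bound side, direct product theorems [7] give the order of the cost of $K$ searches. Cojocaru, Garay, Kiayias, Song and Wallden [8] obtained explicit constants in their analysis of chains of proofs of work. They consider *multi-solution Bernoulli search*, where each point of a domain is marked independently with probability $\sin^2\theta$. They show that $q$ queries find $K$ marked points with probability at most about $(eq\theta/K)^{2K}$.

These results leave a basic question open: *should a quantum algorithm finish one round before it starts the next?* The keys seem to force this, since a query to round $k+1$ is useless without the answer to round $k$.

**Contributions.** We show that the rounds should overlap, and we find the best way to overlap them. Let $\mathcal B_K(t)$ be the set of entire functions $f$ that vanish to order at least $K$ at $0$ and satisfy $|f(z)|\le e^{t|\operatorname{Im}z|}$. Define
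$$A_K(t)=\sup_{f\in\mathcal B_K(t)}|f(1)|,\qquad \tau_K(\eta)=\inf\{t: A_K(t)^2\ge\eta\},\qquad \tau_K=\tau_K(1).$$
The function $A_K$ is nondecreasing and at most $1$.

**Theorem 1 (Main theorem).** *Let $\delta=2^{-\lfloor d/3\rfloor}$, so that $\delta\le 2N^{-2K}$, and let $\theta_+=\arcsin\sqrt{(1+\delta)/(2N)}$.*

*(a) For every $t\ge0$, there is a quantum algorithm that makes $t\sqrt{N/2}+O(KN^{1/4})$ queries and solves every instance of Problem 1 with probability at least $A_K(t)^2$. The implied constant is absolute.*

*(b) Every quantum algorithm that makes $q$ queries succeeds on some instance with probability at most*
$$\big(A_K(2q\theta_+)+(2q+1)\delta\big)^2.$$

The two parts match because $1/(2\theta_+)\sim\sqrt{N/2}$. The next theorem evaluates the answer. Here $J_K$ is the Bessel function.

**Theorem 2.**

*(a) We have $\tau_1=\pi/2$ and $\tau_2=\sqrt3\,\pi/2$. Below these thresholds, $A_1(t)=\sin t$ and $A_2(t)=-\cos\sqrt{t^2+\pi^2/4}$.*

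*(b) For $0<x<1$ and $r=\sqrt{1-x^2}$,*
$$J_K(xK)\le A_K(xK)\le\Big(\frac{xe^r}{1+r}\Big)^K\le e^{-Kr^3/3}.$$

*(c) $K\le\tau_K\le K+O(K^{1/3})$.*

**Corollary 1.** *Fix $\eta\in(0,1]$. The number of queries needed to solve Problem 1 with probability $\eta$ is $(1+o(1))\,\tau_K(\eta)\sqrt{N/2}$ for fixed $K$ and $N\to\infty$. It is $(1+o(1))K\sqrt{N/2}$ when $K,N\to\infty$ at any relative rate.*

Long chains therefore have a sharp threshold. Slightly below it the success probability is exponentially small, and slightly above it the problem is solved with certainty. The method also applies to searches that are not chained.

**Corollary 2.**

*(a) Suppose a circuit produces a flagged target state with known amplitude $\sin\theta$, where $0<\theta\le\pi/4$. Then $t/(2\theta)+O(K\theta^{-1/2})$ calls to each of the two controlled Grover reflections produce $K$ exact copies of the target with probability at least $A_K(t)^2$.*

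*(b) In multi-solution Bernoulli search, $q$ queries succeed with probability at most $A_K((2q+K)\theta)^2$. For $\theta\le\pi/4$, as the domain size tends to infinity, $t/(2\theta)+O(K\theta^{-1/2})$ queries succeed with probability at least $A_K(t)^2-o(1)$.*

Hence, for small $\theta$ and large $K$, the optimal rate in Bernoulli search is $(2+o(1))\theta$ solutions per query. The upper bound from [8] is $e\theta$.

**Table 1.** Leading-order costs in units of $1/(2\theta)$ queries. For Problem 1, $\sin^2\theta=1/(2N)$.

| Reference | Method | $K=2$, no error | Large $K$, bounded error |
|---|---|---|---|
| [2, 18] | One round at a time | $\le\pi$ | $\le1.571K$ |
| [4] | Restarts | – | $\le1.381K$ |
| [8] | Recording (Bernoulli search) | – | $\ge0.735K$ |
| **This work** | Chebyshev walk | $=\sqrt3\,\pi/2$ | $=K$, also with no error |

Two of these constants have appeared in other settings. The number $\sqrt3\,\pi/2$ is an optimal transfer time for a three-level system [11]. The limiting cost per round agrees with the Las Vegas cost of one search [9, 10], which charges only for the squared norm of the part of the state that is queried. Here every query is charged in full.

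**Techniques.** The lower bound combines Zhandry's recording method [12] with the polynomial method [13]. After purifying the instance, a query becomes a small rotation that advances by at most one round. If we multiply all rotation angles by a complex number $z$, the amplitude of finishing becomes a function in $\mathcal B_K(t)$.

The main work is to attain this bound. In discrete time, the extremal function is a constrained Chebyshev polynomial [14]. Quantum signal processing [15] realizes bounded polynomials in a two-level system, where the zero of order $K$ comes from cancellation. Our amplitude must instead travel through $K$ different rounds, with each query shared among all of them.

We build such a walk from orthogonal polynomials on the alternation points of the Chebyshev polynomial. Christoffel's classical relations [16] supply the individual rotations. Conservation of probability then forces the weight given to each rotation, and the walk exists provided that these weights are nonnegative. We prove nonnegativity by expanding a resolvent from both ends of a Jacobi matrix.

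**Open questions.**

- Is the additive term $O(KN^{1/4})$ necessary, or can it be reduced to $O(K)$?
- We count only queries, and our algorithm keeps its list of keys in quantum memory. What is the best rate if only a bounded number of keys may be held coherently?

## 2 Preliminaries

**Basic notation.** We write $p=1-c^2$, so that $p=\sin^2\phi$ when $c=\cos\phi$. We also write $\operatorname{sinc}x=(\sin x)/x$.

A controlled query costs one ordinary query: when the control is off, swap in a spare output register in the state $|+\rangle^{\otimes d}$, which $O$ fixes.

By the Phragmén–Lindelöf theorem [17], an entire function of exponential type at most $t$ with $|f|\le1$ on $\mathbb R$ satisfies $|f(z)|\le e^{t|\operatorname{Im}z|}$.

**Basic tools.** We use two standard results.

**Proposition 1 (Exact amplitude amplification [18]).** *Suppose a circuit prepares a state whose projection onto a marked subspace has known norm at least $1/2$. Then the normalized projection can be prepared exactly, with clean ancillas, by $O(1)$ calls to the circuit, its inverse and the marking operation.*

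The second is Chebyshev's alternation theorem for the weight $p^{K/2}$.

**Proposition 2 (Constrained Chebyshev polynomials; see [14]).** *Let $K,L\ge1$. Among real polynomials $g$ of degree $L$ with $|p^{K/2}g|\le1$ on $[-1,1]$, exactly one has the largest leading coefficient. It is characterized by the existence of points $1>c_0>\dots>c_L>-1$ with*
$$(1-c_j^2)^{K/2}g(c_j)=(-1)^j.$$

From now on $g$ denotes this polynomial, and we call the $c_j$ *nodes*. Put
$$n=K+L,\qquad P(\phi)=\sin^K\!\phi\;g(\cos\phi),\qquad \phi_*=\arccos c_0,\qquad S(c)=\prod_{j=0}^L(c-c_j).$$

By uniqueness, $g$ has the parity of $L$. The nodes are critical points of $p^{K/2}g$, so they are the $L+1$ zeros of $pg'-Kcg$. Hence they are symmetric about $0$, and $\phi_*<\pi/2$. We have $P(\phi_*)=1$. Since $p^Kg^2$ attains its maximum value $1$ at each node,
$$p^Kg^2\equiv1\pmod{S^2}.\tag{1}$$

## 3 Quantum algorithm for multi-round search

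We design the algorithm in an idealized model, in which level $k$ means that $k$ rounds are solved. We then implement that model with queries.

**Definition 1 (Ladder walk).** The ladder has basis states $|k,\to\rangle$, $|k,\leftarrow\rangle$ and $|k,\circ\rangle$ for $0\le k\le K$. For each $k<K$, the *step* $R_\phi$ acts on the amplitudes of the pair $(|k,\to\rangle,|k+1,\leftarrow\rangle)$ by
$$\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}.$$
It fixes the remaining basis states. A *coin* is a unitary that preserves each level. A *walk* starts in $|0,\to\rangle$ and alternates steps and coins.

### 3.1 A walk with the Chebyshev amplitude

**Theorem 3.** *For every $n>K$ there is a walk with $n$ steps, and with coins independent of $\phi$, that ends at level $K$ with probability exactly $P(\phi)^2$ for every $\phi$.*

For $0\le k\le K$, let $\sigma_k$ be the probability measure on the nodes with
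$$\sigma_k(c_j)\propto\frac{(1-c_j^2)^{k-K/2}}{|S'(c_j)|}.$$
These measures are symmetric, and $\sigma_{k+1}\propto p\,\sigma_k$.

For $0\le\ell\le L$, let $\Phi_{k,\ell}$ be the orthogonal polynomial of degree $\ell$ for $\sigma_k$. It has the parity of $\ell$ and its zeros lie in $(-1,1)$, so we may normalize it by $\Phi_{k,\ell}(1)=1$. Set $\Phi_{k,-1}=0$ and $\Phi_{k,L+1}=S/S(1)$. The latter vanishes on the nodes, so it is orthogonal to every polynomial. Finally, put
$$x_{k,\ell}=\sin^k\!\phi\;\Phi_{k,\ell}(\cos\phi).$$
This will be the amplitude at level $k$ after $k+\ell$ steps, up to a factor independent of $\phi$.

**Lemma 1.** *For $0\le k<K$ and $0\le\ell\le L$ there are real numbers $\rho_{k,\ell}$, independent of $\phi$ and with $\rho_{k,0}=0$, such that the rotation in Definition 1 maps*
$$(x_{k,\ell},\ \rho_{k,\ell}\,x_{k+1,\ell-1})\quad\text{to}\quad(x_{k,\ell+1},\ (1+\rho_{k,\ell})\,x_{k+1,\ell}).$$

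*Proof.* Define
$$U=\frac{c\,\Phi_{k,\ell}-\Phi_{k,\ell+1}}{p},\qquad V=\frac{\Phi_{k,\ell}-c\,\Phi_{k,\ell+1}}{p}=\Phi_{k,\ell}+cU.$$
Both numerators vanish at $c=\pm1$. So $U$ and $V$ are polynomials, of degrees at most $\ell-1$ and $\ell$.

With respect to $p\,\sigma_k$, the polynomial $U$ is orthogonal to all degrees below $\ell-1$, and $V$ is orthogonal to all degrees below $\ell$. Hence $U=\rho\,\Phi_{k+1,\ell-1}$ with $\rho=U(1)$, and $V=(1+\rho)\Phi_{k+1,\ell}$. That is,
$$\Phi_{k,\ell+1}=c\,\Phi_{k,\ell}-\rho p\,\Phi_{k+1,\ell-1},\qquad(1+\rho)\Phi_{k+1,\ell}=\Phi_{k,\ell}+\rho c\,\Phi_{k+1,\ell-1}.$$
Multiply these identities by $\sin^k\phi$ and $\sin^{k+1}\phi$, respectively. ∎

The next lemma is the key step. It is proved in Appendix A.1.

**Lemma 2 (Positivity).** *Let $0\le k\le K$, and suppose that real numbers $D_0,\dots,D_L$ satisfy*
$$\sum_{\ell=0}^LD_\ell\,p^k\Phi_{k,\ell}^2\equiv1\pmod{S^2}.$$
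*Then every $D_\ell$ is nonnegative. If $k=K$, then $D_\ell=0$ for $\ell<L$, and $D_L\Phi_{K,L}^2=g^2$.*

*Proof of Theorem 3.* We first define weights $M_{k,\ell}$ for $0\le k\le K$ and $0\le\ell\le L$. Any term containing a weight outside this range is read as zero. Put $M_{0,\ell}=1$, and for $k\ge1$ define $M_{k,\ell}$ recursively by
$$M_{k,\ell}+\rho_{k-1,\ell+1}^2M_{k-1,\ell+1}=M_{k,\ell-1}+(1+\rho_{k-1,\ell})^2M_{k-1,\ell}.\tag{2}$$

Let $Z_k=\sum_{\ell=0}^L(M_{k,\ell}-M_{k,\ell-1})\,x_{k,\ell}^2$. This is a polynomial in $c$, and $Z_0=1$. Rotations preserve length, so Lemma 1 gives
$$x_{k,\ell}^2-x_{k,\ell+1}^2=(1+\rho_{k,\ell})^2x_{k+1,\ell}^2-\rho_{k,\ell}^2\,x_{k+1,\ell-1}^2 .$$
Multiply by $M_{k,\ell}$, sum over $\ell$ and use (2). The result is
$$Z_k-M_{k,L}\,x_{k,L+1}^2=Z_{k+1}.$$
Since $S^2$ divides $x_{k,L+1}^2$, we have $Z_k\equiv1\pmod{S^2}$ for every $k$. Lemma 2 now yields
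$$M_{k,\ell}\ge0,\qquad M_{K,\ell}=0\ \text{ for }\ell<L,\qquad M_{K,L}\,x_{K,L}^2=P(\phi)^2.\tag{3}$$

Number the steps $r=0,\dots,n-1$. We choose the coins so that, apart from components with label $\circ$, the state entering step $r$ is
$$\sum_{\substack{k+\ell=r\\0\le k<K,\ 0\le\ell\le L}}\sqrt{M_{k,\ell}}\,\Big(x_{k,\ell}|k,\to\rangle+\rho_{k,\ell}\,x_{k+1,\ell-1}|k+1,\leftarrow\rangle\Big).\tag{4}$$
For $r=0$ this is $|0,\to\rangle$.

Suppose that (4) holds for some $r<n-1$. Fix a level $k$ and put $\ell=r+1-k$. If $0\le\ell\le L$, then by Lemma 1 the amplitudes of $(|k,\to\rangle,|k,\leftarrow\rangle)$ after the step are
$$x_{k,\ell}\cdot\Big(\sqrt{M_{k,\ell-1}},\ (1+\rho_{k-1,\ell})\sqrt{M_{k-1,\ell}}\Big).$$
The amplitudes required for the next step are
$$x_{k,\ell}\cdot\Big(\sqrt{M_{k,\ell}},\ \rho_{k-1,\ell+1}\sqrt{M_{k-1,\ell+1}}\Big).$$
These formulas also hold at $k=K$, where $\ell<L$ and the first entries vanish by (3).

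The two vectors in parentheses do not depend on $\phi$. They have equal length, by (2) if $k\ge1$ and directly if $k=0$. So a coin on level $k$ maps one to the other.

If $\ell=L+1$, the coin swaps $|k,\to\rangle$ with $|k,\circ\rangle$. This happens at most once per level. On all other levels the coin is the identity. This establishes (4) for $r+1$.

At the last step, (4) contains only the term $(k,\ell)=(K-1,L)$. The final probability of level $K$ is therefore $(1+\rho_{K-1,L})^2M_{K-1,L}\,x_{K,L}^2$. By (2) and (3), this equals $P(\phi)^2$. ∎

### 3.2 Quantum query complexity of multi-round search

Encode a basis state at level $k$ by its label together with a record of $K$ slots,
$$\big((a_1,s_1),\dots,(a_k,s_k),\bot,\dots,\bot\big),\qquad\bot=(1,0^d).$$
Coins act on the label alone and need no queries. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 3.** *Let $\theta=\arcsin(1/\sqrt{2N})$. For every integer $m\ge1$ and every $0<\phi\le2m\theta$, the step $R_\phi$ can be implemented exactly on encoded states with $m+O(1)$ queries.*

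**Lemma 4.** *If $0<\phi\le\phi_*$ and $n\ge t/\phi+2K+2$, then $P(\phi)\ge A_K(t)$.*

> **Algorithm 1: Chebyshev walk for multi-round search**
>
> 1. Set $m=\lceil N^{1/4}\rceil$ and $n=\lceil t/(2m\theta)\rceil+2K+2$.
> 2. Take $g$ from Proposition 2 with $L=n-K$, and set $\phi=\min(2m\theta,\phi_*)$.
> 3. Run the walk of Theorem 3, implementing each step by Lemma 3.
> 4. Measure. If the level is $K$, output the last key in the record.

*Proof of Theorem 1(a).* The function $\sin^K(\pi z/2)$ shows that $A_K(\pi K/2)=1$. So we may assume $t\le\pi K/2$.

Algorithm 1 succeeds with probability $P(\phi)^2$. If $\phi=\phi_*$, this is $1$. Otherwise it is at least $A_K(t)^2$ by Lemma 4. The number of queries is
$$n\,(m+O(1))\le\frac t{2\theta}+O\Big(\frac t{m\theta}+Km\Big)\le t\sqrt{N/2}+O(KN^{1/4}).\qquad∎$$

## 4 Quantum lower bound for multi-round search

### 4.1 Progress control by analytic continuation

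**Proposition 3.** *Let $\mathcal V_0\subseteq\dots\subseteq\mathcal V_K$ be subspaces, where $\mathcal V_K$ is the whole space. Let $V_0,\dots,V_q$ be unitaries that preserve each $\mathcal V_j$. Let $H$ be Hermitian, with $\|H\|\le h$ and $H\mathcal V_j\subseteq\mathcal V_{j+1}$ for $j<K$. Then for every unit vector $\Psi_0\in\mathcal V_0$, the state*
$$V_qe^{iH}V_{q-1}\cdots e^{iH}V_0\Psi_0$$
*is at distance at most $A_K(qh)$ from $\mathcal V_{K-1}$.*

*Proof.* Let $\Psi(z)$ be this vector with $H$ replaced by $zH$. It is entire in $z$, and $\|\Psi(z)\|\le e^{qh|\operatorname{Im}z|}$. For $j<K$, its coefficient of $z^j$ lies in $\mathcal V_j$. Hence $\langle\chi,\Psi(z)\rangle$ belongs to $\mathcal B_K(qh)$ for every unit vector $\chi\perp\mathcal V_{K-1}$. Evaluate at $z=1$. ∎

### 4.2 Proof of the lower bound

To put queries into this form, we use an elementary observation.

**Lemma 5.** *Let $\Gamma$ be a projector and $\Omega$ a unit vector with $\|\Gamma\Omega\|=\sin\vartheta$, where $0\le\vartheta<\pi/2$. There are a projector $\Gamma'$ and a Hermitian operator $X$ with*
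$$\Gamma'\Omega=0,\qquad\|\Gamma-\Gamma'\|\le\sin\vartheta,\qquad\|X\|\le2\vartheta,\qquad I-2\Gamma=(I-2\Gamma')e^{iX}.$$

*Proof.* The case $\vartheta=0$ is trivial. Otherwise $\Omega$ and $\Gamma\Omega$ span a $\Gamma$-invariant plane, on which $\Gamma$ projects onto a line. Define $\Gamma'$ by replacing this line with the line in the plane orthogonal to $\Omega$, leaving $\Gamma$ unchanged on the orthogonal complement of the plane. The two lines meet at angle $\vartheta$. So $\|\Gamma-\Gamma'\|=\sin\vartheta$, and $(I-2\Gamma')(I-2\Gamma)$ rotates the plane by $2\vartheta$. ∎

*Proof of Theorem 1(b).* We first choose a hard distribution. Let $\mathbb F$ be the field with $1/\delta$ elements. Since $K\delta<1$, it contains distinct nonzero elements $\zeta_1,\dots,\zeta_K$. Put $\Sigma_0=\{0^d\}$ and
$$\Sigma_k=\{(u,v,uv+\zeta_k):u,v\in\mathbb F\},$$
written in a basis over $\mathbb F_2$ and padded with zeros to $d$ bits. These sets are disjoint, and $|\Sigma_k|=\delta^{-2}$ for $k\ge1$.

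Consider the mean of a character $(-1)^{y\cdot s}$ over $s\in\Sigma_k$. If the character involves the third block, then averaging over $u$ leaves only one value of $v$, so the mean has modulus $\delta$. Otherwise the mean is $0$ or $1$. Thus, for every $y$,
$$\Pr_{s\in\Sigma_k}[y\cdot s=1]\le(1+\delta)/2.\tag{5}$$

Draw the pairs $(a_k,s_k)$ independently and uniformly from $[N]\times\Sigma_k$. Purify the $k$-th choice in a register $\mathcal R_k$, initially in the uniform superposition $\Omega_k$. Let $\mathcal V_j$ be the subspace in which $\mathcal R_i$ is in state $\Omega_i$ for all $i>j$. The initial state lies in $\mathcal V_0$, and the algorithm's own gates preserve every $\mathcal V_j$.

Write the oracle's output register in the Hadamard basis. For a basis query $(s,a,y)$ with $s\in\Sigma_{k-1}$ and $k\in[K]$, the oracle acts on the instance registers as $I-2\Lambda\otimes\Gamma$, where:

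- $\Lambda$ projects $\mathcal R_{k-1}$ onto the event $s_{k-1}=s$, and is the scalar $1$ if $k=1$;
- $\Gamma$ projects $\mathcal R_k$ onto the event that $a_k=a$ and $y\cdot s_k=1$.

For every other $s$, it acts as the identity.

By (5), $\|\Gamma\Omega_k\|\le\sin\theta_+$. For $k>1$ we have $\|\Lambda\Omega_{k-1}\|=\delta$. Lemma 5 gives $\Gamma'$, $X$ and $\Lambda'$, where we keep $\Lambda'=1$ if $k=1$. Replace the query by
$$I-2\Lambda'\otimes\Gamma=(I-2\Lambda'\otimes\Gamma')\,e^{i\Lambda'\otimes X}.$$
Each query changes by at most $2\delta$ in norm, so the final state changes by at most $2q\delta$.

The first factor commutes with every projector $|\Omega_i\rangle\langle\Omega_i|$, so it preserves every $\mathcal V_j$. The operator $\Lambda'\otimes X$ has norm at most $2\theta_+$ and maps $\mathcal V_j$ into $\mathcal V_{j+1}$. Indeed, if $k\le j+1$ it touches no register beyond $\mathcal R_{j+1}$. If $k\ge j+2$ it annihilates $\mathcal V_j$, because $\Lambda'\Omega_{k-1}=0$.

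Apply Proposition 3 with $H$ the direct sum of these operators over all basis queries. The modified final state has norm at most $A_K(2q\theta_+)$ outside $\mathcal V_{K-1}$. Inside $\mathcal V_{K-1}$, the key $s_K$ is uniform on $\Sigma_K$ and independent of the output, so this component has success amplitude at most $\delta$.

The total success amplitude is thus at most $A_K(2q\theta_+)+\delta+2q\delta$. Its square bounds the average success probability, and hence the success probability on some instance. ∎

**Remark.** Suppose the oracle also returns a bit that reports a hit. Then Corollary 1 holds with $\sqrt N/2$ in place of $\sqrt{N/2}$. In the lower bound, use $\|\Gamma\Omega_k\|^2\le1/N$. In Lemma 3, use phase kickback on that bit. One round then has the familiar cost $\frac\pi4\sqrt N$, two rounds cost $\frac{\sqrt3\pi}4\sqrt N$, and a long chain costs $\frac12\sqrt N$ per round.

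## Appendix A. Proof details of the upper bound

### A.1 Proof of Lemma 2

Write $\sigma=\sigma_k$. Let $\pi_0,\dots,\pi_L$ be its orthonormal polynomials, with leading coefficients $\kappa_\ell>0$ and $\kappa_0=1$. After rescaling the $D_\ell$ by positive factors, the hypothesis says that
$$\sum_\ell D_\ell\pi_\ell^2-p^{-k}\quad\text{vanishes to second order at every node.}\tag{6}$$
Put $E_\ell=\sum_{m\ge\ell}D_m$. Integrating (6) gives $E_0=\int p^{-k}d\sigma>0$. We must show that $E_0\ge E_1\ge\dots\ge E_L\ge0$.

Let $\mathbf J$ be the matrix of multiplication by $c$ on $L^2(\sigma)$ in the basis $(\pi_\ell)$. It is symmetric and tridiagonal, and its eigenvalues are the nodes. Its diagonal is zero, and its off-diagonal entries are $b_\ell=\mathbf J_{\ell-1,\ell}=\kappa_{\ell-1}/\kappa_\ell>0$. The resolvent
$$G_{\ell m}(c)=\big((c-\mathbf J)^{-1}\big)_{\ell m}=\int\frac{\pi_\ell(y)\pi_m(y)}{c-y}\,d\sigma(y)$$
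has at most simple poles, all at nodes. As $c\to\infty$,
$$G_{\ell m}=G_{m\ell}\sim(\kappa_\ell/\kappa_m)\,c^{\ell-m-1}\qquad(m\ge\ell).\tag{7}$$

Set $\psi_\ell=G_{\ell0}$ and $\tilde\psi_\ell=G_{\ell L}$. Let $\operatorname{Res}$ denote the sum of the residues at the nodes. For a rational function with no other finite poles, this is the coefficient of $c^{-1}$ at infinity. In Steps 1 and 2, $1\le\ell\le L$.

**Step 1: a residue formula for $E_\ell$.** We claim that
$$\operatorname{Res}\big(\pi_m^2\,b_\ell\psi_{\ell-1}\psi_\ell\big)=\begin{cases}1,&m\ge\ell,\\0,&m<\ell.\end{cases}\tag{8}$$
If $m<\ell$, the function is $O(c^{-3})$ by (7).

If $m\ge\ell$, note that $\pi_m\psi_j-G_{jm}$ has no poles for any $j$. Hence
$$\operatorname{Res}\Big(b_\ell(\pi_m\psi_{\ell-1}-G_{\ell-1,m})(\pi_m\psi_\ell-G_{\ell m})\Big)=0.$$
By (7), $b_\ell\pi_m\psi_{\ell-1}G_{\ell m}\sim c^{-1}$, while $\pi_m\psi_\ell G_{\ell-1,m}$ and $G_{\ell-1,m}G_{\ell m}$ are $O(c^{-3})$. Expanding the product proves (8).

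The poles of $\psi_{\ell-1}\psi_\ell$ have order at most two. So (6) and (8) give
$$E_\ell=\operatorname{Res}\big(p^{-k}\,b_\ell\psi_{\ell-1}\psi_\ell\big).\tag{9}$$

**Step 2: a residue formula for $E_0-E_\ell$.** Both $g(c_j)$ and $S'(c_j)$ have sign $(-1)^j$. By Proposition 2 and the definition of $\sigma$, the signed measure $p^{K-k}g\,\sigma$ therefore has masses proportional to $1/S'(c_j)$. By Lagrange interpolation, it annihilates all polynomials of degree below $L$. Hence, for some real $\gamma\ne0$,
$$p^{K-k}g=\gamma\pi_L\quad\text{on the nodes.}\tag{10}$$
Let $g_L$ be the leading coefficient of $g$. By (1) and (10),
$$E_0=\int p^{K-k}g^2\,d\sigma=\gamma\int g\pi_L\,d\sigma=\gamma g_L/\kappa_L.$$

By (10), the function $u_j=p^{K-k}g\,\psi_j-\gamma\tilde\psi_j$ has no poles. Expanding the identity $\operatorname{Res}(p^{k-K}b_\ell u_{\ell-1}u_\ell)=0$ gives
$$\operatorname{Res}\big(p^{K-k}g^2b_\ell\psi_{\ell-1}\psi_\ell\big)+\gamma^2\operatorname{Res}\big(p^{k-K}b_\ell\tilde\psi_{\ell-1}\tilde\psi_\ell\big)=\gamma\operatorname{Res}\big(g\,b_\ell(\psi_{\ell-1}\tilde\psi_\ell+\psi_\ell\tilde\psi_{\ell-1})\big).$$
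The first term equals $E_\ell$, by (1) and (9). By (7), the right side equals $\gamma g_L/\kappa_L=E_0$. Thus
$$E_0-E_\ell=\gamma^2\operatorname{Res}\big(p^{-(K-k)}\,b_\ell\tilde\psi_{\ell-1}\tilde\psi_\ell\big).\tag{11}$$

**Step 3: monotonicity.** We use the usual monotonicity argument for birth-and-death chains. Let $v$ be the positive eigenvector of $\mathbf J$, whose eigenvalue is $c_0$. For $r\ge0$ and $0\le j\le L$, put $y_r(j)=(\mathbf J^r)_{j0}/v_j\ge0$. Then
$$y_r(j)\ge y_r(j+2)\qquad(0\le j\le L-2).\tag{12}$$
This is clear for $r=0$. Since $\mathbf Jv=c_0v$, the number $y_{r+1}(j)/c_0$ is a weighted average of $y_r$ over the neighbors of $j$. So (12) for $r$ implies
$$y_{r+1}(j)\ge c_0\,y_r(j+1)\ge y_{r+1}(j+2),$$
which completes the induction.

Now compute (9) on a circle with $c_0<|c|<1$. On this circle,
$$\psi_j=\sum_{r\ge0}(\mathbf J^r)_{j0}\,c^{-r-1},\qquad p^{-k}=\sum_{i\ge0}\beta_ic^i\quad\text{with all }\beta_i\ge0.$$
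With $\omega_\ell=b_\ell v_{\ell-1}v_\ell>0$, we obtain for $1\le\ell\le L$
$$E_\ell=\omega_\ell\alpha_\ell,\qquad\alpha_\ell=\sum_{r,r'\ge0}\beta_{r+r'+1}\,y_r(\ell-1)\,y_{r'}(\ell)\ge0.$$
For $\ell<L$, replacing $y_r(\ell-1)$ by $y_r(\ell+1)$ turns this sum into $\alpha_{\ell+1}$, by symmetry in $r$ and $r'$. So $\alpha_\ell$ is nonincreasing by (12).

Apply the same argument to (11), with the order of the indices $0,\dots,L$ reversed. It gives $E_0-E_\ell=\omega_\ell\tilde\alpha_\ell$, where $\tilde\alpha_\ell$ is nonnegative and nondecreasing. Therefore
$$\frac{E_\ell}{E_0}=\frac{\alpha_\ell}{\alpha_\ell+\tilde\alpha_\ell}$$
lies in $[0,1]$ and is nonincreasing in $\ell$. This proves that every $D_\ell$ is nonnegative.

Finally, let $k=K$. The right side of (11) is then zero by (7), so $D_\ell=0$ for $\ell<L$. By (10), $\Phi_{K,L}$ is a multiple of $g$. Evaluating the hypothesis at a node gives $D_L\Phi_{K,L}^2=g^2$ in the original normalization. ∎

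### A.2 Proof of Lemma 3

For $k<K$, reversibly relabel $|k,\to\rangle$ and $|k+1,\leftarrow\rangle$ as edge $k$, with flag $0$ and flag $1$ respectively. All operations below are controlled on the edge index, and are switched off for the remaining labels.

Put $(a,s)=(a_{k+1},s_{k+1})$, and note that $s\ne0^d$. The two encoded states differ only in the flag and in slot $k+1$, where they are $|0\rangle|\bot\rangle$ and $|1\rangle|a,s\rangle$. The key $s_k$ is available in both, and we use it in every query.

Adjoin one qubit to the slot. Let $O'$ be the query on the slot, controlled by this qubit. Put $\vartheta=\phi/(2m)\le\theta$ and $\xi=\sqrt{2N}\sin\vartheta\le1$. Define the known state
$$|u\rangle=\frac1{\sqrt N}\sum_{a'\in[N]}|a',0^d\rangle\otimes\big(\sqrt{1-\xi^2}\,|0\rangle+\xi|1\rangle\big).$$
Its decomposition into the $+1$ and $-1$ eigenspaces of $O'$ is
$$|u\rangle=\cos\vartheta\,|\mathrm{bad}\rangle+\sin\vartheta\,|\mathrm{good}\rangle,\qquad|\mathrm{good}\rangle=|a\rangle\,\frac{|0^d\rangle-|s\rangle}{\sqrt2}\,|1\rangle.$$
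So $Q=(2|u\rangle\langle u|-I)O'$ rotates this plane by $2\vartheta$, at the cost of one query.

The following circuit $W$ uses $O(1)$ queries and returns its ancillas clean.

1. If the flag is $0$, prepare $|\mathrm{bad}\rangle$ by Proposition 1. Its amplitude $\cos\vartheta\ge1/2$ is known, and a Hadamard test of $O'$ marks it exactly.
2. If the flag is $1$, query $a$ to write $s$ into an ancilla. Controlled on that ancilla, map $|s\rangle$ in the slot to $(|0^d\rangle-|s\rangle)/\sqrt2$. Erase the ancilla with a second query, and set the adjoined qubit to $1$. The result is $|\mathrm{good}\rangle$.
3. Erase the flag with a Hadamard test of $O'$.

Thus $W$ maps the two encoded states to $|\mathrm{bad}\rangle$ and $|\mathrm{good}\rangle$, with all other registers identical. Hence $W^\dagger Q^mW$ rotates them by $2m\vartheta=\phi$. Undoing the relabeling gives $R_\phi$. ∎

### A.3 Proof of Lemma 4

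We adapt Lewitan's periodization (see [17]) so that it preserves the zero at the origin. Let $f\in\mathcal B_K(t)$, and define
$$w(x)=\frac{\operatorname{sinc}(x+\phi)\operatorname{sinc}(x-\phi)}{\operatorname{sinc}^2\phi}=\frac1{2\phi\operatorname{sinc}^2\phi}\int_0^2\cos(xu)\sin(\phi(2-u))\,du.$$
Since $\phi<\pi/2$, the sine in the integral is nonnegative. So $|w|\le w(0)=1$ on $\mathbb R$. Put
$$h(x)=f(x/\phi)\,w(x-\phi)^K\operatorname{sinc}^2(x-\phi),\qquad Y(x)=\sum_{j\in\mathbb Z}(-1)^{nj}h(x+\pi j).$$
The series converges locally uniformly in $\mathbb C$. The function $Y$ has three properties.

- We have $Y(\phi)=f(1)$. Also $|Y|\le1$ on $\mathbb R$, because $\sum_j\operatorname{sinc}^2(x+\pi j)=1$.
- $Y$ vanishes to order at least $K$ at $0$. For the term $j=0$ this comes from $f$. For the other terms it comes from $w(\pi j-\phi)=0$.
- $Y$ is a homogeneous polynomial of degree $n$ in $\sin x$ and $\cos x$. Indeed, $h$ is integrable and has exponential type at most $t/\phi+2K+2\le n$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-n,n]$. So $Y$ contains only integer frequencies in $[-n,n]$ with the parity of $n$.

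It follows that $Y(x)=\sin^nx\;R(\cot x)$ for a polynomial $R$ of degree at most $L$. Likewise $P(x)=\sin^nx\;R_*(\cot x)$ with $\deg R_*\le L$.

At the points $z_j=\cot(\arccos c_j)$ we have $|R(z_j)|\le(-1)^jR_*(z_j)$. At any $z\ge z_0$, the $j$-th Lagrange basis polynomial for these points is zero or has sign $(-1)^j$. Hence $|R(z)|\le R_*(z)$ for $z\ge z_0$. Taking $z=\cot\phi$ gives $|f(1)|\le P(\phi)$. ∎

## Appendix B. Proof details of the explicit bounds

### B.1 Proof of Theorem 2

(a) The functions $\sin(tz)\in\mathcal B_1(t)$ and $\cos\sqrt{t^2z^2+\pi^2/4}\in\mathcal B_2(t)$ give the lower bounds on $A_1$ and $A_2$.

For the upper bounds, the alternation criterion in Proposition 2 identifies
$$P(\phi)=\sin n\phi\quad(K=1),\qquad P(\phi)=-T_n\big(\cos\tfrac\pi{2n}\cos\phi\big)\quad(K=2),$$
where $T_n$ is the ordinary Chebyshev polynomial. For $K=1$ we have $n\phi_*=\pi/2$. For $K=2$ we have $\cos\phi_*=\cos\frac\pi n/\cos\frac\pi{2n}$, so $n\phi_*\to\sqrt3\,\pi/2$.

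For positive $t$ below the respective threshold, apply Lemma 4 with $\phi=t/(n-2K-2)$ and let $n\to\infty$. The limits of $P(\phi)$ are $\sin t$ and $-\cos\sqrt{t^2+\pi^2/4}$.

(b) The lower bound holds because $J_K(xKz)\in\mathcal B_K(xK)$.

For the upper bound, slit the plane along $(-\infty,-1]$ and $[1,\infty)$. On this domain let $r(z)=\sqrt{1-z^2}$ have positive real part, and put
$$B(z)=\frac{z\,e^{r(z)}}{1+r(z)}.$$
The only zero of $B$ is a simple zero at $0$. On the slits $|B|=1$. As $z\to\infty$, we have $|B(z)|=(1+o(1))e^{|\operatorname{Im}z|}$.

For $f\in\mathcal B_K(xK)$, the quotient $f(z/x)/B(z)^K$ is therefore bounded and analytic, with modulus at most $1$ on the slits. By the maximum principle for bounded functions, its modulus is at most $1$ throughout. Take $z=x$. The last inequality follows from $\log B(x)=r-\operatorname{artanh}r\le-r^3/3$.

(c) By (b), $A_K(t)<1$ for $t<K$, so $\tau_K\ge K$.

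For the upper bound we use two classical facts [19, Chapter XV]. The maximum of $|J_K|$ on $\mathbb R$ is attained at the first positive zero $j'$ of $J_K'$, and $j'=K+O(K^{1/3})$. The function $J_K(j'z)/J_K(j')$ then lies in $\mathcal B_K(j')$ and equals $1$ at $z=1$. So $\tau_K\le j'$. ∎

### B.2 Proofs of the corollaries

*Proof of Corollary 1.* For $q=O(K\sqrt N)$, the term $(2q+1)\delta$ tends to zero as $N\to\infty$, uniformly in $K$.

Fix $K$. By Theorem 2(b), $\tau_K(\eta)>0$. Theorem 1(a) applies with every $t>\tau_K(\eta)$. Conversely, suppose that $q\le t\sqrt{N/2}$ with $t<t'<\tau_K(\eta)$. For large $N$, Theorem 1(b) bounds the success probability by $A_K(t')^2+o(1)<\eta$.

Now let $K\to\infty$ as well. Theorems 1(a) and 2(c) give the upper bound. By Theorems 1(b) and 2(b), for each fixed $\varepsilon>0$, the success probability with $(1-\varepsilon)K\sqrt{N/2}$ queries tends to zero. ∎

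*Proof of Corollary 2.* (a) Encode level $k$ by $k$ slots that hold the target and $K-k$ slots that hold the unamplified output of the circuit. The proof of Lemma 3 applies, with $O'$ the controlled marking reflection and $\xi=\sin\vartheta/\sin\theta$. Step 2 of $W$ now only sets the adjoined qubit. Run Algorithm 1 with $m=\lceil\theta^{-1/2}\rceil$, and measure only the level.

(b) For the algorithm, apply (a) to the uniform superposition over the domain. Every operation preserves, in each slot, the plane spanned by the uniform superpositions of the marked and of the unmarked points. Its matrix entries are continuous in the fraction of marked points. As the domain grows, this fraction converges in probability to $\sin^2\theta$. Measuring the $K$ copies then gives distinct points with probability $1-o(1)$.

For the bound on all algorithms, the probability of each output is a polynomial of degree at most $2q$ in the input bits [13]. Multiply it by the $K$ bits that the output names, and sum over all outputs consisting of $K$ distinct points. This expresses the success probability as a multilinear polynomial whose monomials have degrees between $K$ and $D=2q+K$.

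Its mean at density $\sin^2x$ is a polynomial in $\sin^2x$ of degree at most $D$. This mean is divisible by $\sin^{2K}x$ and lies in $[0,1]$ for every real $x$. By the Fejér–Riesz theorem [16], it equals $|R(e^{2ix})|^2$ for a polynomial $R$ of degree at most $D$. The function $f(z)=e^{-iD\theta z}R(e^{2i\theta z})$ therefore belongs to $\mathcal B_K(D\theta)$. The success probability is $|f(1)|^2\le A_K(D\theta)^2$. ∎
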